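\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{\textbf{Learning rates for explainable boosting machines in additive models with many features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
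Explainable boosting machines fit an additive model by adding a small greedy tree to each feature in turn. Learning rates are known for a modified algorithm that averages trees with nonadaptive partitions. This paper determines the rate of the original cyclic update, for two-leaf trees and the least squares loss. Suppose that the $d$ components have total variations at most $B_1,\ldots,B_d$. With a small step size and validation stopping, the worst-case excess risk is $(\sum_j B_j^2)^{1/3}(d\sigma^2/n)^{2/3}$ up to a factor $n^{o(1)}$, and no step size, feature order or stopping rule improves on it. The features may be dependent, and their number may grow polynomially with $n$. The algorithm is therefore nearly minimax optimal when the features are equally important, and it loses the factor $(d/s)^{2/3}$ when only $s$ of them matter. We also show that it adapts to unknown H\"older smoothness of order at most one.
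\end{abstract}

\section{Introduction}\label{sec:intro}

Additive regression \cite{Stone,HT} describes a response by one univariate function per feature. Each function can be plotted and inspected, and the exponent of the optimal learning rate does not depend on the number of features. In machine learning such models are now often fitted by the \emph{explainable boosting machine} (EBM), see \cite{Lou,Caruana,Nori19,Nori21}. This is a cyclic form of gradient boosting \cite{Friedman}. It visits the features one after another, fits a small tree in the current feature to the residuals, and adds a small multiple of that tree to the model. The iteration is regularized by stopping it early.

Much is known about related methods. Boosting with a fixed linear smoother is minimax optimal over Sobolev classes \cite{BY}. Greedy boosting over general dictionaries is consistent after early stopping \cite{ZY}. Fast rates hold for sums of step functions that minimize a penalized or constrained criterion, see e.g.\ \cite{ST,Schuler,KG}. None of these results covers an EBM, which is nonlinear in the data and is not defined as such a minimizer. Recently, Fang, Tan, Pipping-Gam\'on and Hooker \cite{Fang} obtained the rate $d\,n^{-2/3}$ for $d$ Lipschitz components after changing the algorithm. They replace the sum of the trees by a moving average, as in \cite{ZH}, and assume that the partitions are eventually drawn from a fixed distribution. They point out that the ordinary EBM has no such guarantee.

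The open question treated here is whether the ordinary cyclic update, with its greedy splits, attains the minimax rate, including the linear dependence on $d$. We answer it for trees with two leaves by proving upper and lower bounds that match up to a factor $n^{o(1)}$. The answer depends on how evenly the signal is spread over the features. We consider the least squares loss and main effects only. Larger trees and bagging are not covered.

We work in the following framework. The sample $(X_i,Y_i)_{i=1}^n$, $n\ge3$, consists of independent copies of a pair $(X,Y)$ with
\[
Y=F^*(X)+\varepsilon,\qquad F^*(x)=\mu+f_1^*(x_1)+\ldots+f_d^*(x_d),
\]
where $\E[e^{t\varepsilon}\mid X]\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Trees are invariant under increasing transformations of the features, so we take each feature to be uniformly distributed on $[0,1]$. The joint distribution $P$ of the features need not be a product measure. Let $\cH$ be the space of tuples $v=(v_1,\ldots,v_d)$ of functions in $L_2[0,1]$ with mean zero, and put
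\[
(Sv)(x)=\sum_{j=1}^d v_j(x_j),\qquad \|v\|_P^2=\sum_{j=1}^d\int_0^1v_j^2 .
\]
We assume $f^*=(f_1^*,\ldots,f_d^*)\in\cH$. For a function on $[0,1]^d$, the symbol $\|\cdot\|_P$ denotes the $L_2(P)$-norm. The excess risk of a predictor $F$ is $\cR(F)=\|F-F^*\|_P^2$.

An EBM first divides the range of each feature into $N\ge2$ intervals, called \emph{bins}. \emph{We always assume that the bins are chosen independently of the data and have lengths between $1/(bN)$ and $b/N$, where $b\ge1$ is a constant.} A function or a tuple is called \emph{binned} if it is constant on the bins.

The algorithm has a step size $\nu\in(0,1]$ and starts from the sample mean $\hat F_0=\bar Y$. A \emph{round} visits every feature once. The order is arbitrary; it may change between rounds and depend on the sample. At a visit to feature $j$, the algorithm considers all step functions of $x_j$ with one jump, placed at a bin boundary. It finds the least squares fit to the current residuals among them, breaking ties arbitrarily, and adds $\nu$ times this fit to the predictor. We write $\hat F_k$ for the predictor after $k$ rounds and call $T=k\nu$ the \emph{boosting time}. By \emph{validation stopping} we mean that $\hat k$ minimizes the squared error of $\hat F_k$ on a second, independent sample of size $n$, over $k\in\{\lceil i/\nu\rceil:i=1,\ldots,n^2\}$.

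Two examples show what our results give. Their proofs, like all others, are in Section~\ref{sec:proofs}.

\begin{example}\label{ex:dense}
Let $P$ be a Gaussian copula whose correlation matrix has its eigenvalues in $[1/b,b]$. Fix $c\in(0,\frac13)$ and let $\sigma=1$, $d\le n^{1/3-c}$, $N=\lceil n^{2/3}\rceil$ and $\nu\le n^{-c}$. If every $f_j^*$ has total variation at most $1$, then
\[
\cR(\hat F_{\hat k})=O_P\bigl(d\,n^{-2/3}(\log n)^{A}\bigr)
\]
for a constant $A=A(c)$.
\end{example}

Up to the logarithm, this is the minimax rate. The second example shows the cost of visiting every feature equally often.

\begin{example}\label{ex:sparse}
In Example~\ref{ex:dense}, let the noise be standard normal and independent of $X$, and let only $s\ge1$ components be nonzero. Then the worst-case rate of $\hat F_{\hat k}$ is $s^{1/3}d^{2/3}n^{-2/3}$, up to powers of $\log n$. It cannot be improved by any choice of $\nu\in(0,1]$, of the orders, or of the stopping rule.
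\end{example}

Section~\ref{sec:main} states the assumptions and the learning rates. Section~\ref{sec:comparison} compares them with earlier rates. Section~\ref{sec:proofs} gives the proofs, including a deterministic convergence bound for cyclic boosting.

\section{Main results on learning rates}\label{sec:main}

Our conditions concern the components $f_j^*$, the dependence between the features, and the parameters $\nu$ and $N$. From now on, $C$ denotes positive constants that depend only on $b$ and may change from line to line.

\subsection{Approximation error}

Let $w(u)=\sqrt{u(1-u)}$. For a function $g$ on $(0,1)$ and for a tuple $v$, define the weighted variations
\[
V(g)=\int_{(0,1)}w\,|dg|,\qquad V(v)^2=\sum_{j=1}^dV(v_j)^2 .
\]
We set $V(g)=\infty$ if $g$ is not of locally bounded variation. Clearly $V(g)\le\TV(g)$, where $\TV$ is the total variation.

\begin{definition}
The approximation error at boosting time $T>0$ is
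\[
\cD(T)=\min\Bigl\{\|f^*-g\|_P^2+\frac{V(g)^2}{T}:\ g\in\cH\text{ binned}\Bigr\}.
\]
\end{definition}

The minimization splits into $d$ univariate problems. Given $B_1,\ldots,B_d\ge0$, we write $\bar B=(\frac1d\sum_jB_j^2)^{1/2}$ for their quadratic mean.

\begin{prop}\label{prop:approx}
\begin{enumerate}
\item[(i)] If $\TV(f_j^*)\le B_j$ for all $j$, then $\cD(T)\le d\bar B^2(b/N+1/T)$.
\item[(ii)] Let $0<\alpha\le1$. If
\begin{equation}\label{eq:holder}
|f_j^*(u)-f_j^*(u')|\le|u-u'|^\alpha\qquad\text{for all }j,u,u',
\end{equation}
then $\cD(T)\le Cd\,m^{-2\alpha}(1+m^2/T)$ for every integer $1\le m\le N$.
\end{enumerate}
\end{prop}

\subsection{Dependence between the features and choice of the parameters}

An update of one component changes the residuals seen by the others. In the population this effect is described by the operator
\[
\cC:\cH\to\cH,\qquad(\cC v)_j(u)=\sum_{l\ne j}\E\bigl[v_l(X^{(l)})\mid X^{(j)}=u\bigr],
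\]
where $X^{(j)}$ is the $j$-th coordinate of $X$.

\begin{assumption}\label{as:design}
There are $\Gamma\ge0$ and $0<\theta\le1/(32b)$ such that for every $v\in\cH$:
\begin{enumerate}
\item[(a)] $b^{-1}\|v\|_P^2\le\|Sv\|_P^2\le b\|v\|_P^2$;
\item[(b)] some $g\in\cH$ satisfies $V(g)\le\Gamma\|v\|_P$ and $\|\cC v-g\|_P\le\theta\|v\|_P$.
\end{enumerate}
\end{assumption}

Part (a) is the usual identifiability condition. It implies that the squared $L_2$-errors of the $d$ centered components of $\hat F_k$ sum to at most $b\,\cR(\hat F_k)$. Our upper bounds therefore also apply to the curves that an EBM displays. Part (b) says that conditional expectations smooth, up to a remainder of size $\theta$. It does not require $\cC$ to be small.

\begin{remark}\label{rem:designs}
Assumption~\ref{as:design} holds for every $\theta$ in the following cases.
\begin{enumerate}
\item[(1)] The features are independent. Then $\cC=0$ and $\Gamma=0$.
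\item[(2)] $P$ is a Gaussian copula as in Example~\ref{ex:dense}. Then $\Gamma$ depends only on $b$, and not on $d$ or $\theta$.
\item[(3)] $P$ is a fixed distribution with a density between $1/b$ and $b$, which need not be continuous. Then $\Gamma$ depends on $P$ and $\theta$.
\end{enumerate}
\end{remark}

\begin{assumption}\label{as:tuning}
With $\theta$ from Assumption~\ref{as:design} and $\ell=1+\lceil\log_2d\rceil$, we have
\[
\nu\ell\le\theta\qquad\text{and}\qquad18\,b^2dN\log n\le\theta^2n .
\]
\end{assumption}

Thus the step size is small, and the total number of bins is somewhat below the sample size. In asymptotic statements, $b$ is fixed and everything else may depend on $n$. We call such a sequence of problems \emph{regular} if Assumptions~\ref{as:design} and~\ref{as:tuning} hold for large $n$ with $\theta\to0$ and $\Gamma=o(\log n)$. In the three cases of Remark~\ref{rem:designs}, regularity only asks for $\nu\ell\to0$ and $dN\log n=o(n)$, because $\theta$ may tend to zero arbitrarily slowly.

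\subsection{Learning rates for components of bounded variation}

The relevant boosting time and rate are
\begin{equation}\label{eq:rate}
T_*=\Bigl(\frac{n\bar B^2}{\sigma^2}\Bigr)^{2/3},\qquad
R_n=\Bigl(\sum_{j=1}^dB_j^2\Bigr)^{1/3}\Bigl(\frac{d\sigma^2}{n}\Bigr)^{2/3}
=\frac{d\bar B^2}{T_*}=\frac{d\sigma^2\sqrt{T_*}}{n}.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider a regular sequence of problems with $\TV(f_j^*)\le B_j$ for all $j$ and $1\le T_*\le N$. Then validation stopping gives
\[
\cR(\hat F_{\hat k})=O_P(\Lambda_nR_n),\qquad\Lambda_n=n^{o(1)}.
\]
If $\Gamma$ is bounded and $\theta\le n^{-c}$ for a fixed $c>0$, then $\Lambda_n=O((\log n)^{4+6/c})$.
\end{theorem}

The next theorem shows that $R_n$ is the true rate of the algorithm.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:design}(a) holds, that $dN\log n=o(n)$, and that $(\log n)^{11}\le T_*\le N$. Let $\varepsilon$ be $\mathcal N(0,\sigma^2)$ and independent of $X$. Then there is $f^*\in\cH$ with $\TV(f_j^*)\le B_j$ for all $j$ such that, with probability tending to one,
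\[
\cR(\hat F_k)\ge\frac{R_n}{C(\log n)^{10}}
\]
simultaneously for all $\nu\in(0,1]$, all orders of the features, and all $k\ge0$.
\end{theorem}

\subsection{General learning rates}

Theorem~\ref{thm:upper} follows from a finite sample bound that holds at every boosting time $T\ge1$ and needs no smoothness of $f^*$.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:design} and~\ref{as:tuning} hold, and let $T=k\nu\ge1$ and $0<\delta<1$. With probability at least $1-\delta-1/n$,
\[
\cR(\hat F_k)\le\Lambda(T)\Bigl\{\frac{\cD(T)}{\delta}+\frac{d\sigma^2\sqrt T\log n}{n}\Bigr\},
\]
where
\[
\Lambda(T)=e^{6\Gamma}(CL)^{3+3(\log T)/L},\qquad L=\log(1/\theta).
\]
\end{theorem}

For fixed $\theta$ and $\Gamma$, the factor $\Lambda(T)$ is a constant times $T^{3\log(CL)/L}$, and this exponent tends to zero with $\theta$. A step size of order $1/\ell$ is therefore enough to come within any prescribed power of $n$ of the rate $R_n$.

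\begin{corollary}\label{cor:holder}
Fix $\sigma>0$ and $0<\alpha\le1$. Consider a regular sequence of problems satisfying \eqref{eq:holder} and $N\ge n^{1/(2\alpha+1)}$. With $\Lambda_n$ as in Theorem~\ref{thm:upper},
\[
\cR(\hat F_{\hat k})=O_P\bigl(\Lambda_n\,d\,n^{-2\alpha/(2\alpha+1)}\bigr).
\]
\end{corollary}

The main difficulty is that successive trees may cancel each other, so that the variation of the fit is not obviously bounded. We deal with it in two steps. First, we find a norm of the error that a feature's own greedy updates cannot increase, in the limit of small steps. The other features, the noise and the finite step size perturb this property, but only slightly as long as the boosting time grows by a factor of at most $1/\theta$. Second, we restart the argument after each such period. Each restart costs a power of $\log(1/\theta)$ and no factor depending on $d$.

\section{Comparison of learning rates}\label{sec:comparison}

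Table~\ref{tab} lists the rates for components of unit size. For independent features and Gaussian noise, the minimax rate is $d\,n^{-2/3}$ for components of bounded variation \cite{ST} and $d\,n^{-2\alpha/(2\alpha+1)}$ for H\"older components \cite{YT}. Hence Theorem~\ref{thm:upper} with equal $B_j$ and Corollary~\ref{cor:holder} are optimal in both $n$ and $d$, up to $\Lambda_n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline\hline
Estimator & Components & Rate\\
\hline
Averaged EBM, nonadaptive trees \cite{Fang} & Lipschitz & $d\,n^{-2/3}$\\
Additive linear smoothers \cite{ST} & bounded variation & at best $d\,n^{-1/2}$\\
Additive trend filtering \cite{ST} & bounded variation & $d\,n^{-2/3}$\\
\hline
EBM, Corollary~\ref{cor:holder} & H\"older, $\alpha\le1$ & $d\,n^{-2\alpha/(2\alpha+1)}$\\
EBM, Theorems~\ref{thm:upper} and~\ref{thm:lower} & bounded variation & $d\,n^{-2/3}$\\
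EBM, Theorems~\ref{thm:upper} and~\ref{thm:lower} & the same, $s$ nonzero & $s^{1/3}d^{2/3}n^{-2/3}$\\
\hline\hline
\end{tabular}
\caption{\label{tab}Learning rates in additive models. Factors $n^{o(1)}$ are omitted in the last three rows. The results quoted from \cite{ST} are for independent features.}
\end{table}

The closest earlier result is that of \cite{Fang}. Its estimator converges to a kernel ridge regression. Its analysis assumes that the tree structures are independent of the responses used for the leaf values, and that the leaves have diameter $O(n^{-1/3})$. In our setting each tree has two leaves, and one sample determines both the split and the leaf values. The greedy splits are what allows components with jumps at unknown places, for which linear smoothers are polynomially slower. On the other hand, \cite{Fang} has no factor $\Lambda_n$ and proves central limit theorems, which we do not.

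\begin{remark}
The rates are not an effect of binning alone. Least squares over all binned additive functions has variance of order $dN/n$, which is $d\,n^{-1/3}$ in Example~\ref{ex:dense}. It attains the H\"older rate if $N$ is tuned to $\alpha$, but it is a linear method and attains the bounded variation rate for no $N$. Corollary~\ref{cor:holder} holds for every sufficiently large $N$ permitted by Assumption~\ref{as:tuning}, without knowledge of $\alpha$. That assumption allows $d\le n^{2\alpha/(2\alpha+1)-c}$ in Corollary~\ref{cor:holder}, which is almost the whole range in which the minimax risk tends to zero. For components of unit variation it allows $d\le n^{1/3-c}$. We do not know the rate of the EBM on this class for larger $d$.
\end{remark}

\begin{remark}
The general theory of greedy approximation does not give Theorem~\ref{thm:general}. We need the noiseless error to decay almost like $T^{-1/2}$ in norm. For matching pursuit over an arbitrary dictionary the sharp exponent is about $0.182$, and the bound for small step sizes given in \cite{KS} has exponent about $0.305$. The minimax bound for early stopped linear boosting in \cite[Thm.~6.2]{SLL} assumes that the $\ell_1$-norm of the iterate is comparable to that of the target. Proposition~\ref{prop:det} below proves a bound of this type for the EBM. Whether XGBoost attains the rate of its penalized objective is asked in \cite{KG}; that question concerns a different algorithm and is not treated here.
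\end{remark}

In summary, the risk of a two-leaf EBM is that of $d$ univariate problems which all have the variation $\bar B$. This is nearly the best possible when the features are of similar importance. When only $s$ features matter, sparse additive estimators attain $s\,n^{-2/3}+s(\log d)/n$ under a compatibility condition \cite{TZ}. The EBM is then slower by the factor $(d/s)^{2/3}$, and by Theorem~\ref{thm:lower} tuning the step size or the stopping time cannot replace a selection of features.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:split} to~\ref{sec:discrete} are deterministic. Section~\ref{sec:sample} verifies their conditions for a random sample. The remaining subsections prove the statements of Sections~\ref{sec:intro} and~\ref{sec:main}.

\subsection{A monotonicity property of the best split}\label{sec:split}

Suppose that every bin contains a sample point. We identify functions with their values on the sample and write $\ip{x}{y}=\frac1n\sum_ix_iy_i$. Let $H_j$ be the space of binned functions of feature $j$ with empirical mean zero. Give $\HH=H_1\times\ldots\times H_d$ the inner product $\ip uv=\sum_j\ip{u_j}{v_j}$. We regard $S$ as a map $\HH\to\R^n$ and put $G=S^*S$. The component $(S^*x)_j$ is the orthogonal projection of $x$ onto $H_j$.

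Fix $j$ and let $q_i$ be the fraction of the sample in the first $i$ bins, so that $0=q_0<\ldots<q_N=1$. The functions
\[
a_i=\frac{\mathbf 1_{\{\text{first $i$ bins}\}}-q_i}{w(q_i)},\qquad i=1,\ldots,N-1,
\]
have norm one and form a basis of $H_j$. Let $\cA_j=\{\pm a_1,\ldots,\pm a_{N-1}\}$. A function $g\in H_j$ with value $g_{[i]}$ on bin $i$ has the expansion
\begin{equation}\label{eq:coef}
g=\sum_ic_ia_i,\qquad c_i=w(q_i)\,(g_{[i]}-g_{[i+1]}).
\end{equation}
We put $V_n(g)=\sum_i|c_i|$. For $v\in\HH$ and $x\in\R^n$, let
\[
V_n(v)^2=\sum_jV_n(v_j)^2,\qquad\rho_j(x)=\max_{a\in\cA_j}\ip xa,\qquad\rho(x)^2=\sum_j\rho_j(x)^2 .
\]
Then $\rho_j(x)=\rho_j((S^*x)_j)$, and
\begin{equation}\label{eq:dual}
\|v\|_n\le V_n(v),\qquad|\ip x{Sv}|\le\rho(x)V_n(v).
\end{equation}

Write $\hat F_k=\bar Y+Sf_k$ with $f_k\in\HH$, and let $r_k$ be the residual vector after $k$ rounds. Within a round, let $r^j$ be the residual vector at the visit to feature $j$. Residuals have empirical mean zero, so the tree fitted at this visit is
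\[
u_j=\gamma_ja,\qquad\text{where }a\in\cA_j\text{ and }\gamma_j=\ip{r^j}{a}=\rho_j(r^j).
\]
The round adds $\nu u$ to $f_k$. We put $\gamma=(\sum_j\gamma_j^2)^{1/2}=\|u\|_n=V_n(u)$.

Our main tool is a $K$-functional in the sense of interpolation theory \cite{BL},
\[
K_t(v)=\min_{g\in\HH}\Bigl(\|v-g\|_n^2+\frac{V_n(g)^2}{t}\Bigr)^{1/2},\qquad t>0 .
\]
It is a norm on $\HH$, bounded by both $\|v\|_n$ and $V_n(v)/\sqrt t$.

\begin{lemma}\label{lem:mono}
If $g$ attains the minimum in $K_t(z)$, then $\rho_j(g_j)\le\rho_j(z_j)$ for every $j$.
\end{lemma}

\begin{proof}
The minimization splits over the features, so we fix $j$ and drop it from $g_j$ and $z_j$. Let $\varrho=\rho_j(g)$. We may assume $\varrho>0$ and, after a change of signs, $\ip g{a_i}=\varrho$ for some $i$. The partial sums $U_l=\sum_{l'\le l}(q_{l'}-q_{l'-1})g_{[l']}$ satisfy $U_0=U_N=0$ and $U_l=w(q_l)\ip g{a_l}$ for $0<l<N$. Hence $U_l\le\varrho\,w(q_l)$ for all $l$, with equality at $l=i$. Since $w$ is strictly concave,
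\[
g_{[i]}\ge\varrho\,\frac{w(q_i)-w(q_{i-1})}{q_i-q_{i-1}}
>\varrho\,\frac{w(q_{i+1})-w(q_i)}{q_{i+1}-q_i}\ge g_{[i+1]} .
\]
So $c_i>0$ in \eqref{eq:coef}, and the objective is differentiable in the direction $a_i$. Its derivative vanishes, which gives $\ip{z-g}{a_i}=V_n(g)/t\ge0$. Therefore $\rho_j(z)\ge\ip z{a_i}\ge\varrho$.
\end{proof}

For a single feature, related properties lie behind the agreement of total variation flow with total variation regularization \cite{Steidl}, and of forward stagewise regression with the lasso for step functions \cite{HTTW}. The way we use Lemma~\ref{lem:mono}, to show that the flow of one convex function decreases another, follows a principle in \cite[Ch.~IV]{Brezis}.

\subsection{Estimating the error of the noiseless flow}\label{sec:flow}

In this subsection and the next we assume $0<\theta\le1/(32b)$ and, for all $v\in\HH$ and $t>0$,
\begin{gather}
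(2b)^{-1}\|v\|_n^2\le\|Sv\|_n^2\le2b\|v\|_n^2,\label{eq:D1}\\
K_t\bigl((G-I)v\bigr)\le\bigl(2\Gamma/\sqrt t+C\theta\bigr)\|v\|_n .\label{eq:D2}
\end{gather}

A round of the EBM is a cycle of the incremental subgradient method \cite{NB} for the convex function $\Psi=\frac12\rho^2$. We first study the gradient flow of $\Psi$. We use the following standard fact \cite[Ch.~III]{Brezis}. For a finite convex function $\Psi$ on a Euclidean space and any starting point, the inclusion $\bar x'\in-\partial\Psi(\bar x)$ has a unique locally Lipschitz solution on $[0,\infty)$, and $(\Psi\circ\bar x)'=-\|\bar x'\|^2$ almost everywhere.

Start the flow at $\bar x(0)=Se$ with $e\in\HH$, and write $\bar\rho_j=\rho_j(\bar x)$ and $\bar\rho=\rho(\bar x)$. Every subgradient of $\Psi$ at $\bar x$ has the form $S\bar u$, where $\bar u_j$ is $\bar\rho_j$ times a convex combination of maximizers of $\ip{\bar x}{\cdot}$ over $\cA_j$. Since $S$ is injective, $\bar x=S\bar e$ for a path $\bar e$ in $\HH$, and almost everywhere
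\begin{equation}\label{eq:flow}
\bar e'=-\bar u,\qquad\ip{\bar x}{\bar u_j}=\bar\rho_j^2,\qquad V_n(\bar u_j)\le\bar\rho_j .
\end{equation}
In particular $(\|\bar x\|_n^2)'=-2\bar\rho^2$. The Cauchy--Schwarz inequality and an integration by parts give, for $s,t\ge0$,
\begin{equation}\label{eq:energy}
\int_s^{s+t}\bar\rho\le\sqrt t\,\|\bar x(s)\|_n,\qquad
\int_0^t\tau\|S\bar u(\tau)\|_n^2\,d\tau\le\frac12\int_0^t\bar\rho^2\le\frac14\|Se\|_n^2 .
\end{equation}

\begin{lemma}\label{lem:flow}
For every $t>0$,
\[
\|\bar x(t)\|_n\le C\Bigl\{\frac{V_n(e)}{\sqrt t}+\Bigl(\sqrt\theta+\Gamma\sqrt{L/t}\Bigr)\|e\|_n\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $K=K_t$, $K^*=\max_{0\le s\le t}K(\bar e(s))$, and let $\eta=2\Gamma/\sqrt t+C\theta$ be the factor in \eqref{eq:D2}. We first bound $K^*$. For $s\le\theta t$, \eqref{eq:flow} and \eqref{eq:energy} give
\begin{equation}\label{eq:early}
K(\bar e(s))\le\frac1{\sqrt t}\Bigl(V_n(e)+\int_0^{\theta t}\bar\rho\Bigr)
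\le\frac{V_n(e)}{\sqrt t}+\sqrt\theta\,\|Se\|_n .
\end{equation}

For later times we follow $z=G\bar e=S^*\bar x$. If $z$ reaches zero, it stays there. The function $\frac12K^2$ is a Moreau envelope, so it is differentiable with gradient $z-g$, where $g$ attains the minimum in $K(z)$. Thus $\nabla K(z)=(z-g)/K(z)$ for $z\neq0$. By \eqref{eq:flow} and Lemma~\ref{lem:mono},
\[
\ip{z_j-g_j}{\bar u_j}\ge\bar\rho_j^2-\rho_j(g_j)\bar\rho_j\ge0 .
\]
Since $K$ is a norm, $|\ip{\nabla K(z)}y|\le K(y)$ for all $y$. Now $z'=-\bar u-(G-I)\bar u$, and therefore
\[
\frac{d}{ds}K(z(s))\le K\bigl((G-I)\bar u\bigr)\le\eta\|\bar u\|_n
\]
almost everywhere. By \eqref{eq:D1} and \eqref{eq:energy},
\[
\int_{\theta t}^t\|\bar u\|_n\le C\Bigl(\int_0^t\tau\|S\bar u\|_n^2\,d\tau\Bigr)^{1/2}\Bigl(\int_{\theta t}^t\frac{d\tau}\tau\Bigr)^{1/2}\le C\sqrt L\,\|e\|_n .
\]
Moreover, $|K(z)-K(\bar e)|\le\eta\|\bar e\|_n\le C\eta\|e\|_n$ at all times. Together with \eqref{eq:early} and $\theta\sqrt L\le\sqrt\theta$, this shows
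\[
K^*\le\frac{V_n(e)}{\sqrt t}+C\Bigl(\sqrt\theta+\Gamma\sqrt{L/t}\Bigr)\|e\|_n .
\]

It remains to prove $\|\bar x(t)\|_n\le2\sqrt{2b}\,K^*$. We may assume $e\ne0$. For $s\le t$, let $h$ attain the minimum in $K(\bar e(s))$. By \eqref{eq:dual} and \eqref{eq:D1},
\[
\|\bar x\|_n^2=\ip{\bar x}{S(\bar e-h)}+\ip{\bar x}{Sh}\le\sqrt{2b}\,K^*\|\bar x\|_n+\sqrt t\,K^*\bar\rho .
\]
If the claim were false, then $\|\bar x\|_n>2\sqrt{2b}\,K^*$ on $[0,t]$, and so $\|\bar x\|_n^2\le2\sqrt t\,K^*\bar\rho$ there. This gives
\[
\bigl(\|\bar x\|_n^{-2}\bigr)'=\frac{2\bar\rho^2}{\|\bar x\|_n^4}\ge\frac1{2t(K^*)^2},
\]
and hence $\|\bar x(t)\|_n^2\le2(K^*)^2$, a contradiction.
\end{proof}

\subsection{From the flow to the cyclic algorithm}\label{sec:discrete}

Write $l\prec j$ if feature $l$ is visited before feature $j$ in a given round. The following is the classical logarithmic bound for triangular truncation, cf.\ \cite{KP}.

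\begin{lemma}\label{lem:tri}
Under \eqref{eq:D1}, $\bigl|\sum_{l\prec j}\ip{u_l}{v_j}\bigr|\le2b(\ell-1)\|u\|_n\|v\|_n$ for all $u,v\in\HH$.
\end{lemma}

\begin{proof}
Repeated halving of the ordered list of features partitions $\{(l,j):l\prec j\}$ into at most $\ell-1$ families of rectangles $I\times I'$. Within a family the sets $I$ are disjoint, and so are the sets $I'$. By \eqref{eq:D1}, a rectangle contributes at most $2b\|(u_l)_{l\in I}\|_n\|(v_j)_{j\in I'}\|_n$. Apply the Cauchy--Schwarz inequality to each family.
\end{proof}

Extend the iterates to a piecewise linear path with $f(k\nu)=f_k$. During a round we then have $f'=u$, and we regard $\gamma$ as a step function of time. Fix any decomposition of the initial residual,
\begin{equation}\label{eq:decomp}
r_0=Sg+p+\xi,\qquad g\in\HH,\quad p,\xi\in\R^n,
\end{equation}
and put $\kappa=\rho(\xi)$ and $e(t)=g-f(t)$.

\begin{lemma}\label{lem:stab}
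Suppose $\nu\ell\le\theta$. Let $t_0$ be a multiple of $\nu$, and start the flow $\bar x$ at $Se(t_0)$. Then for all $t\ge0$,
\begin{multline*}
\|Se(t_0+t)+p-\bar x(t)\|_n^2+\int_0^t\bigl(\gamma(t_0+s)-\bar\rho(s)\bigr)^2ds\\
\le\|p\|_n^2+8b\theta\|Se(t_0)\|_n^2+4\kappa\int_0^t\bar\rho+2\kappa^2t .
\end{multline*}
\end{lemma}

\begin{proof}
Let $x(s)=Se(t_0+s)+p$. If the current round began $\tau\in[0,\nu]$ units of time ago, then for every $j$
\[
x=r^j-\xi+y^j,\qquad y^j=\nu\sum_{l\prec j}u_l-\tau Su .
\]
Hence, almost everywhere,
\[
\frac12\bigl(\|x-\bar x\|_n^2\bigr)'
=-\sum_j\ip{r^j-\bar x}{u_j-\bar u_j}+\ip\xi{S(u-\bar u)}-\sum_j\ip{y^j}{u_j-\bar u_j}.
\]
Let $\Delta=|\gamma-\bar\rho|$. We have $\ip{r^j}{u_j}=\gamma_j^2$ and $\ip{\bar x}{\bar u_j}=\bar\rho_j^2$, while $\ip{r^j}{\bar u_j}$ and $\ip{\bar x}{u_j}$ are at most $\gamma_j\bar\rho_j$. The first term on the right is therefore at most $-\sum_j(\gamma_j-\bar\rho_j)^2\le-\Delta^2$. By \eqref{eq:dual}, the second is at most
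\[
\kappa(\gamma+\bar\rho)\le2\kappa\bar\rho+\kappa^2+\Delta^2/4 .
\]
By Lemma~\ref{lem:tri} and \eqref{eq:D1}, the third is at most
\[
2b\nu\ell\,\gamma(\gamma+\bar\rho)\le8b\theta(\bar\rho^2+\Delta^2)\le8b\theta\bar\rho^2+\Delta^2/4 .
\]
Thus $(\|x-\bar x\|_n^2)'+\Delta^2\le16b\theta\bar\rho^2+4\kappa\bar\rho+2\kappa^2$. Integrate and use \eqref{eq:energy}.
\end{proof}

We now combine Lemmas~\ref{lem:flow} and~\ref{lem:stab}, restarting the flow several times from the current iterate.

\begin{prop}\label{prop:det}
Assume \eqref{eq:D1}, \eqref{eq:D2} and $\nu\ell\le\theta\le1/(32b)$. For every decomposition \eqref{eq:decomp} and every $T=k\nu\ge1$,
\[
\|f_k-g\|_n^2+\frac{V_n(f_k-g)^2}{T}\le\Lambda(T)\Bigl\{\frac{V_n(g)^2}{T}+\|p\|_n^2+T\rho(\xi)^2\Bigr\}.
\]
\end{prop}

\begin{proof}
Let $J=1+\lfloor(\log T)/L\rfloor$. Put $\tau_0=1$, $t_0=0$, and for $i=1,\ldots,J$
\[
\tau_i=\theta^{J-i}T,\qquad t_i=\nu\lfloor\tau_i/\nu\rfloor .
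\]
Then $t_J=\tau_J=T$. For $i\ge1$ we have $\tau_{i-1}\le\tau_i\le\tau_{i-1}/\theta$ and $\tau_i\ge4^{i-1}$. Since $\nu\le\theta\le\frac14$, we also have $\tau_i/2\le t_i-t_{i-1}\le\tau_i$. Define
\[
A_i=V_n(e(t_i))+\sqrt{\tau_i}\,\|e(t_i)\|_n+\sqrt T\,\|p\|_n+T\kappa .
\]

Fix $i\ge1$, start the flow at $Se(t_{i-1})$, and let $Q=\sqrt L\,(1+\Gamma/\sqrt{\tau_{i-1}})A_{i-1}$. Because $\theta/\tau_{i-1}\le1/\tau_i$, Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:stage}
\|\bar x(t)\|_n\le CQ/\sqrt t,\qquad0<t\le\tau_i .
\end{equation}
Cover $[0,\tau_i]$ by $[0,\tau_{i-1}]$ and at most $\lceil\log_2(1/\theta)\rceil$ intervals $[t,2t]$ with $t\le\tau_i$. By \eqref{eq:energy}, the definition of $A_{i-1}$ and \eqref{eq:stage}, the integral of $\bar\rho$ over each of them is at most $CQ$. Hence
\[
\int_0^{\tau_i}\bar\rho\le CLQ .
\]
Apply Lemma~\ref{lem:stab} from time $t_{i-1}$ with $t=t_i-t_{i-1}$. Its right-hand side is at most
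\[
\frac{A_{i-1}^2}{T}+\frac{C\theta A_{i-1}^2}{\tau_{i-1}}+\frac{CLQA_{i-1}}{T}+\frac{2\tau_iA_{i-1}^2}{T^2}\le\frac{CL^2Q^2}{\tau_i}.
\]
The first term on its left-hand side, together with \eqref{eq:stage} and \eqref{eq:D1}, gives $\sqrt{\tau_i}\,\|e(t_i)\|_n\le CLQ$. The second term and the Cauchy--Schwarz inequality give
\[
V_n(e(t_i))\le A_{i-1}+\int_{t_{i-1}}^{t_i}\gamma\le A_{i-1}+\int_0^{\tau_i}\bar\rho+CLQ\le CLQ .
\]
We have shown $A_i\le CL^{3/2}(1+\Gamma/\sqrt{\tau_{i-1}})A_{i-1}$. Since $\sum_{i\ge0}\tau_i^{-1/2}\le3$, it follows that
\[
A_J\le e^{3\Gamma}(CL^{3/2})^JA_0 .
\]
Finally, $A_0\le2V_n(g)+\sqrt T\|p\|_n+T\kappa$ by \eqref{eq:dual}. Square and divide by $T$.
\end{proof}

\subsection{Sample error estimates}\label{sec:sample}

We use that averaging over the bins does not increase $V$. Indeed, the bin average of a unit step at a point $u=\lambda u_-+(1-\lambda)u_+$ of a bin $[u_-,u_+]$ is the combination of the unit steps at $u_-$ and $u_+$ with weights $\lambda$ and $1-\lambda$. Its weighted variation is $\lambda w(u_-)+(1-\lambda)w(u_+)\le w(u)$. The general case follows by integrating centered steps with respect to $dg$.

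Let $\mathcal F$ be the space of all functions $c+Sv$ with $c\in\R$ and $v\in\cH$ binned.

\begin{lemma}\label{lem:gram}
Suppose that Assumption~\ref{as:design}(a) holds and that $18b^2dN\log n\le\theta^2n$, where $\theta\le1/(32b)$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:gram}
(1-\theta)\|h\|_P^2\le\|h\|_n^2\le(1+\theta)\|h\|_P^2\qquad\text{for all }h\in\mathcal F .
\end{equation}
On this event no bin is empty, \eqref{eq:D1} holds, and $\frac12V^2\le V_n^2\le2V^2$ on $\HH$. Under Assumption~\ref{as:design}(b), \eqref{eq:D2} holds as well.
\end{lemma}

\begin{proof}
For $h=c+Sv\in\mathcal F$ we have $\sup|v_j|\le\sqrt{bN}\,\|v_j\|_{L_2}$, and hence
\[
\sup h^2\le(1+bdN)(c^2+\|v\|_P^2)\le2b^2dN\|h\|_P^2 .
\]
So if $\psi$ is the vector formed by an $L_2(P)$-orthonormal basis of $\mathcal F$, then $|\psi|^2\le\Theta:=2b^2dN$. The matrix Chernoff inequality \cite[Thm.~1.1]{Tropp} shows that the spectrum of $\frac1n\sum_i\psi(X_i)\psi(X_i)^\top$ leaves $[1-\theta,1+\theta]$ with probability at most
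\[
2\dim(\mathcal F)\,e^{-\theta^2n/(3\Theta)}\le2dNn^{-3}\le n^{-2}.
\]
This proves \eqref{eq:gram}. Applied to indicators of bins, it shows that no bin is empty.

Minimizing \eqref{eq:gram} over additive constants shows that the same inequalities hold between the population variance and the empirical variance of $h$. Apply them to $Sv$ and to each $v_j$ to obtain \eqref{eq:D1}. Apply them to the indicator of the first $i$ bins to compare $V_n$ with $V$. By polarization, the empirical and the population covariance of $h,h'\in\mathcal F$ differ by at most $\theta$ times the product of their population standard deviations.

For $u,v\in\HH$, let $u^\circ,v^\circ\in\cH$ be obtained by subtracting population means. The covariance bound gives
\[
\ip u{(G-I)v}=\ip{Su}{Sv}-\sum_j\ip{u_j}{v_j}=\langle u^\circ,\cC v^\circ\rangle_P+O(\theta)\|u\|_n\|v\|_n ,
\]
with an implied constant depending only on $b$. Take $g$ from Assumption~\ref{as:design}(b) for $v^\circ$. Since $\|\cC\|\le b$, we have $\|g\|_P\le(b+1)\|v^\circ\|_P$. Let $\tilde g\in\HH$ be the bin average of $g$, centered empirically. As $u^\circ$ is binned, its population inner product with $g$ does not change when $g$ is averaged over the bins. Using the covariance bound once more,
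\[
\ip u{(G-I)v}=\ip u{\tilde g}+O(\theta)\|u\|_n\|v\|_n .
\]
Since $u$ is arbitrary, $\|(G-I)v-\tilde g\|_n\le C\theta\|v\|_n$. Also $V_n(\tilde g)\le\sqrt2\,\Gamma\|v^\circ\|_P\le2\Gamma\|v\|_n$. These two bounds imply \eqref{eq:D2}.
\end{proof}

Next we split the noise vector $\varepsilon=(\varepsilon_i)_{i\le n}$ into a part of small norm and a part that is almost uncorrelated with every tree. Put
\[
\omega=d\sigma^2/n .
\]

\begin{lemma}\label{lem:noise}
Condition on features for which no bin is empty, and suppose $2dN\le n$. With probability at least $1-2n^{-2}$, for every real $M\ge1$ there is a decomposition $\varepsilon=\pi_M+\xi_M$ such that $\xi_M$ has empirical mean zero,
\[
\|\pi_M\|_n^2\le C\omega M\log n,\qquad\rho(\xi_M)^2\le\frac{8\omega\log n}{M},
\]
and $\rho(\xi_M)=0$ if $M\ge N$.
\end{lemma}

\begin{proof}
It suffices to treat $M\in\{1,\ldots,N\}$. For a fixed feature let $\lambda_i=\log(q_i/(1-q_i))$, so that $|\lambda_i|\le\log n$. A direct calculation gives $\ip{a_i}{a_l}=e^{-|\lambda_i-\lambda_l|/2}$, and hence $\|a_i-a_l\|_n^2\le|\lambda_i-\lambda_l|$. We can therefore select at most $3M\log n$ of the $a_i$ such that every $a_i$ is within distance $M^{-1/2}$ of a selected one. For $M=N$ we select all of them.

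Let $\Pi$ be the orthogonal projection onto the span of the constants and of the selected functions of all features. Its rank $k$ is at most $4dM\log n$. Put $\pi_M=\Pi\varepsilon$ and $\xi_M=(I-\Pi)\varepsilon$. By \cite[Thm.~2.1]{HKZ},
\[
n\|\Pi\varepsilon\|_n^2\le\sigma^2\bigl(k+2\sqrt{kt}+2t\bigr)
\]
with probability at least $1-e^{-t}$. We take $t=3\log n$.

For $a\in\cA_j$ we have $\|(I-\Pi)a\|_n^2\le1/M$, and $(I-\Pi)a=0$ if $M=N$. So $\ip{\xi_M}a=\ip\varepsilon{(I-\Pi)a}$ is sub-Gaussian with variance proxy $\sigma^2/(nM)$. It exceeds $(8\sigma^2\log n/(nM))^{1/2}$ with probability at most $n^{-4}$. A union bound over at most $n$ values of $M$ and at most $n$ functions $a$ finishes the proof.
\end{proof}

\subsection{Proofs of the upper bounds in Section~\ref{sec:main}}

For an integer $m\le N$, we can group the bins of a feature into $m$ \emph{blocks} of $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ consecutive bins. The lengths of the blocks lie between $1/(2bm)$ and $2b/m$.

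\begin{proof}[Proof of Proposition~\ref{prop:approx}]
For (i), let $g_j$ be the bin average of $f_j^*$. Then $V(g_j)\le B_j$. The oscillations of $f_j^*$ over the bins sum to at most $B_j$, so $\int(f_j^*-g_j)^2\le bB_j^2/N$.

For (ii), let $g_j$ be the average of $f_j^*$ over each of $m$ blocks. Then $|f_j^*-g_j|\le(2b/m)^\alpha$, and $g_j$ has fewer than $m$ jumps, each of size at most $(4b/m)^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $g$ attain the minimum in $\cD(T)$, let $\tilde g\in\HH$ be its empirically centered version, and put $h=S(f^*-g)$. Then $\|h\|_P^2\le b\cD(T)$. By Markov's inequality, with probability at least $1-\delta-3n^{-2}$ we have $\|h\|_n^2\le b\cD(T)/\delta$ together with the conclusions of Lemmas~\ref{lem:gram} and~\ref{lem:noise}.

Take $M=\sqrt T$. Write $h+\pi_M=c+p$, where $c$ is a constant and $p$ has empirical mean zero. Then $r_0=S\tilde g+p+\xi_M$ and
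\[
c^2+\|p\|_n^2+\frac{V_n(\tilde g)^2}{T}+T\rho(\xi_M)^2\le C\Bigl\{\frac{\cD(T)}\delta+\omega\sqrt T\log n\Bigr\}.
\]
The function $\hat F_k-\mu-Sg=c+S(f_k-\tilde g)$ belongs to $\mathcal F$. By \eqref{eq:gram} and \eqref{eq:D1},
\[
\cR(\hat F_k)\le2\|h\|_P^2+4c^2+8b\|f_k-\tilde g\|_n^2 .
\]
Now apply Proposition~\ref{prop:det} and enlarge the constant in $\Lambda(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:holder}]
We first compare $\hat k$ with a nonrandom candidate $k$. Primes refer to the validation sample. Let $h_{k'}=\hat F_{k'}-\hat F_k\in\mathcal F$. The definition of $\hat k$ gives $(\|h_{\hat k}\|_n')^2\le2\langle Y'-\hat F_k,h_{\hat k}\rangle_n'$, and so, with $0/0=0$,
\[
\|h_{\hat k}\|_n'\le2\|F^*-\hat F_k\|_n'+2\max_{k'}\frac{\langle\varepsilon',h_{k'}\rangle_n'}{\|h_{k'}\|_n'} .
\]
Condition on the training sample. The first term is $O_P(\cR(\hat F_k)^{1/2})$ by Markov's inequality. The second is a maximum of at most $n^2$ sub-Gaussian variables with variance proxy $\sigma^2/n$. Applying \eqref{eq:gram} to the validation sample, we get
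\[
\cR(\hat F_{\hat k})=O_P\bigl(\cR(\hat F_k)+\sigma^2(\log n)/n\bigr).
\]

Put $\Lambda_n=\Lambda(n^2)\log n$. For Theorem~\ref{thm:upper}, choose a candidate with $T_*\le T\le3T_*$. Proposition~\ref{prop:approx}(i) and \eqref{eq:rate} give $\cD(T)+\omega\sqrt T\le CR_n$. For Corollary~\ref{cor:holder}, let $m=\lceil n^{1/(2\alpha+1)}\rceil$, choose a candidate with $m^2\le T\le2m^2$, and use Proposition~\ref{prop:approx}(ii). In both cases $T\le n^2$, and Theorem~\ref{thm:general} gives the stated rate.

Finally, Assumption~\ref{as:tuning} implies $L\le\log n$, and
\[
\log\Lambda(n^2)=6\Gamma+\Bigl(3+\frac{6\log n}L\Bigr)\log(CL).
\]
This is $o(\log n)$ along a regular sequence. It is at most $O(1)+(3+6/c)\log\log n$ if $\Gamma$ is bounded and $L\ge c\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use an oscillating target. A good fit to it must have large variation, and we show that the algorithm cannot build up this variation before it has fitted too much noise. Let $n$ be large and put
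\[
\lambda=\log n,\qquad m=\bigl\lceil\sqrt{T_*}\,\lambda^5\bigr\rceil,\qquad\beta=\sqrt d\,\bar B/m .
\]
Then $4m\le T_*\le N$, and by \eqref{eq:rate}
\begin{equation}\label{eq:beta}
\tfrac14R_n\le\beta^2\lambda^{10}\le R_n=\omega\sqrt{T_*}.
\end{equation}

\emph{The target.} Group the bins of feature $j$ into $4m$ blocks $I_1,\ldots,I_{4m}$, and set
\[
f_j^*=B_j\varphi_j,\qquad\varphi_j=\frac1{64bm^2}\sum_{i=m+1}^{3m}(-1)^i\frac{\mathbf 1_{I_i}}{|I_i|}.
\]
The function $\varphi_j$ is binned and has mean zero. As $1/(8bm)\le|I_i|\le b/(2m)$, we have $\TV(\varphi_j)\le1$ and $\beta/C\le\|f^*\|_P\le C\beta$. The primitive of $\varphi_j$ is bounded by $1/(64bm^2)$ and vanishes outside $[\frac1{8b},1-\frac1{8b}]$, so it is bounded by $w/m^2$. Integration by parts gives, for binned $v\in\cH$,
\begin{equation}\label{eq:parts}
\langle v,f^*\rangle_P\le\frac1{m^2}\sum_jB_jV(v_j)\le\frac{\beta}{m}V(v).
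\end{equation}

\emph{The event.} We work on the events of Lemma~\ref{lem:gram}, with $\theta=1/(32b)$, and of Lemma~\ref{lem:noise}. For an integer $M\in[\lambda,N]$, let $\HH_M\subset\HH$ consist of the tuples that are constant on each of $M$ fixed blocks per feature. Each block has empirical mass at least $1/(4bM)$, so \eqref{eq:coef} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:inverse}
V_n(h)\le CM\|h\|_n\le CM\|Sh\|_n,\qquad h\in\HH_M .
\end{equation}
Let $Sh_M$ be the projection of $\varepsilon$ onto $S\HH_M$. Given the features, $n\|Sh_M\|_n^2/\sigma^2$ is chi-squared with $d(M-1)$ degrees of freedom. We use $\Pr(\chi^2_q\le q/2)\le e^{-q/16}$, see \cite[Lemma~1]{LM}. With probability tending to one,
\begin{equation}\label{eq:chi}
\|Sh_M\|_n^2\ge\omega M/4\qquad\text{for all integers }M\in[\lambda,N].
\end{equation}
None of these events depends on $\nu$, on the orders, or on $k$.

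\emph{Consequences of a good fit.} Suppose that $\cR(\hat F_k)\le\|f^*\|_P^2/(4b)$ for some run of the algorithm and some $k$. By \eqref{eq:beta} it suffices to derive a contradiction. Assumption~\ref{as:design}(a) gives $\|f_k^\circ-f^*\|_P\le\frac12\|f^*\|_P$. Hence $\langle f_k^\circ,f^*\rangle_P\ge\frac12\|f^*\|_P^2$. By \eqref{eq:parts} and Lemma~\ref{lem:gram},
\begin{equation}\label{eq:goodfit}
V_n(f_k)\ge m\beta/C,\qquad\|Sf_k\|_n+\|Sf^*\|_n\le C\beta .
\end{equation}
In particular $k\ge1$. Put
\[
T=k\nu,\qquad M=\min\{\lceil\sqrt T\,\rceil,N\},\qquad D=\|r_0\|_n^2-\|r_k\|_n^2 .
\]
A visit to feature $j$ lowers the squared norm of the residual by $\nu(2-\nu)\gamma_j^2$. Therefore
\begin{equation}\label{eq:arc}
\int_0^T\gamma^2\le D,\qquad V_n(f_k)\le\int_0^T\gamma\le\sqrt{TD}.
\end{equation}

\emph{An upper bound for $D$.} Apply Lemma~\ref{lem:noise} with $M'=M\lambda^4$. By \eqref{eq:dual}, \eqref{eq:goodfit} and \eqref{eq:arc},
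\[
D\le2\ip{r_0}{Sf_k}\le C\beta\bigl(\beta+\|\pi_{M'}\|_n\bigr)+2\rho(\xi_{M'})\sqrt{TD}.
\]
If $M=N$, then $\rho(\xi_{M'})=0$. Otherwise $T\le M^2$. In both cases $T\rho(\xi_{M'})^2\le8\omega M/\lambda^3$. Also $\|\pi_{M'}\|_n^2\le C\omega M\lambda^5$. Young's inequality now gives
\begin{equation}\label{eq:Dupper}
D\le C\bigl(\beta^2\lambda^8+\omega M/\lambda^3\bigr).
\end{equation}

\emph{A lower bound for $D$.} Among the first $k$ rounds take one with the smallest $\gamma$, and let $r_*$ be the residual at its start. In this round $T\gamma^2\le D$ and $r_*-r^j=\nu\sum_{l\prec j}u_l$. Lemma~\ref{lem:tri}, applied with $v_j$ equal to the projection of $r_*-r^j$ onto $H_j$, shows $\sum_j\rho_j(r_*-r^j)^2\le(2b\ell\gamma)^2$. Hence $\rho(r_*)\le(1+2b\ell)\gamma$. As $d\le n$,
\[
T\rho(r_*)^2\le C\lambda^2D .
\]
Any visit to feature $j$ changes the squared distance of the residual from $r_*$ by
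\[
-2\nu\ip{r^j-r_*}{u_j}+\nu^2\gamma_j^2\le-\nu\gamma_j^2+2\nu\gamma_j\rho_j(r_*)\le\nu\rho_j(r_*)^2 .
\]
Thus $\|r_k-r_*\|_n^2\le T\rho(r_*)^2$.

Assume for the moment that $M\ge\lambda$, so that $M\le2\sqrt T$. Up to an additive constant, $\varepsilon$ equals $r_*+(r_k-r_*)+Sf_k-Sf^*$. Take the inner product with $Sh_M$, and use \eqref{eq:dual}, \eqref{eq:inverse} and \eqref{eq:goodfit}. This gives
\[
\|Sh_M\|_n\le CM\rho(r_*)+\|r_k-r_*\|_n+C\beta\le C\bigl(\lambda\sqrt D+\beta\bigr).
\]
By \eqref{eq:chi}, we obtain $\omega M\le C(\lambda^2D+\beta^2)$.

\emph{Conclusion.} Inserting \eqref{eq:Dupper} yields $\omega M\le C(\beta^2\lambda^{10}+\omega M/\lambda)$. For large $n$, this and \eqref{eq:beta} imply
\[
M\le C\sqrt{T_*}.
\]
The same bound is trivial if $M<\lambda$, because $T_*\ge\lambda^{11}$. Since $N\ge T_*\to\infty$, we have $M<N$, and hence $T\le M^2\le CT_*$. By \eqref{eq:Dupper} and \eqref{eq:beta}, $D\le C\beta^2\lambda^8$. Now \eqref{eq:arc} gives
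\[
V_n(f_k)\le C\sqrt{T_*}\,\lambda^4\beta\le Cm\beta/\lambda ,
\]
which contradicts \eqref{eq:goodfit} for large $n$.\qed

\subsection{Proofs of the assertions in Remark~\ref{rem:designs} and the examples}

Case (1) of Remark~\ref{rem:designs} is clear. In case (3), part (a) follows by comparing $P$ with Lebesgue measure, under which the components are orthogonal. The operator $\cC$ has bounded integral kernels and is therefore compact. Averaging over a sufficiently fine dyadic partition thus changes $\cC v$ by at most $\theta\|v\|_P$, uniformly in $v$. The averages lie in a finite dimensional space, on which $V\le\Gamma'\|\cdot\|_P$ for some $\Gamma'$. This proves part (b).

In case (2), write $X^{(j)}=\Phi(Z_j)$ with $Z\sim\mathcal N(0,\Sigma)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Expand $v_j\circ\Phi=\sum_{i\ge1}c_{ij}h_i$ in orthonormal Hermite polynomials, and let $c_i=(c_{ij})_j\in\R^d$. Mehler's formula gives $\E[h_i(Z_l)\mid Z_j]=\Sigma_{jl}^i\,h_i(Z_j)$. Hence, with entrywise powers $\Sigma^{\circ i}$,
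\[
\|Sv\|_P^2=\sum_{i\ge1}c_i^\top\Sigma^{\circ i}c_i,\qquad
(\cC v)_j\circ\Phi=\sum_{i\ge1}\bigl((\Sigma^{\circ i}-I)c_i\bigr)_j\,h_i .
\]
By Schur's product theorem, the spectrum of every $\Sigma^{\circ i}$ lies in $[1/b,b]$. This proves part (a), which is known from \cite{GZ}.

For $j\ne l$ we have $|\Sigma_{jl}|\le1-1/b$, and $\sum_l\Sigma_{jl}^2\le b^2$. Bounding the operator norm by the largest absolute row sum gives $\|\Sigma^{\circ i}-I\|\le b^2(1-1/b)^{i-2}$ for $i\ge2$, while $\|\Sigma-I\|\le b$. Further, $\Phi(1-\Phi)\le2\phi$, $h_i'=\sqrt i\,h_{i-1}$, and $\int(1+z^2)h_{i-1}^2\phi\,dz=2i$. By the Cauchy--Schwarz inequality,
\[
V(h_i\circ\Phi^{-1})\le\sqrt{2i}\int|h_{i-1}|\sqrt\phi\,dz\le\sqrt{2i}\,\sqrt{2\pi i}\le4i .
\]
Thus $V(\cC v)\le\sum_i4i\,\|\Sigma^{\circ i}-I\|\,|c_i|\le C\|v\|_P$, and part (b) holds with $g=\cC v$.

In the examples, take $\theta=n^{-c/3}$. Then Assumptions~\ref{as:design} and~\ref{as:tuning} hold for large $n$, with bounded $\Gamma$. If $s$ of the $B_j$ equal $1$ and the others vanish, then $T_*=(ns/d)^{2/3}\in[n^{4/9},N]$ and $R_n=s^{1/3}d^{2/3}n^{-2/3}$. Example~\ref{ex:dense} is Theorem~\ref{thm:upper} with $s=d$, and Example~\ref{ex:sparse} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.\qed

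\end{document}
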